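# Weakly Constrained Minimization: A Short Proof of Nikolova's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Nikolova gives conditions under which local minimizers of a cost-function on a finite-dimensional space remain in an affine subspace when the data are perturbed. It assumes that the one-sided semi-derivatives normal to the subspace are uniformly defined near a reference point, and are positive and lower semi-continuous at that point. It also assumes that the restriction to the subspace has a local minimizer function which passes through that point and is continuous there. We prove the theorem, under these hypotheses and including its assertion on strict minimizers, by extracting one convergent subsequence and writing two chains of inequalities. The proof needs no covering argument, no growth constant and no auxiliary lemma. The same argument gives Nikolova's theorem on non-smooth regularization directly. Examples show that none of the hypotheses of the main theorem can simply be omitted.

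**Keywords:** non-smooth analysis, perturbation analysis, regularization, stair-casing, weak constraints

## 1. Introduction

Let $\mathcal E$ and $\mathcal F$ be finite-dimensional real normed affine spaces. An image or a signal $x\in\mathcal E$ is to be recovered from data $y\in\mathcal F$ as a local minimizer of a cost-function $f(\cdot,y)$, where $f:\mathcal E\times\mathcal F\to\mathbb R$. Fix affine maps $g_i:\mathcal E\to\mathbb R^s$ and vectors $\theta_i\in\mathbb R^s$, for $i=1,\dots,r$. For $x\in\mathcal E$ and $L\subset\{1,\dots,r\}$, put

$$\ell(x):=\{i: g_i(x)=\theta_i\},\qquad \mathcal K_L:=\{x\in\mathcal E: g_i(x)=\theta_i,\ \forall i\in L\}.\tag{1}$$

The equations defining $\mathcal K_L$ are not imposed during the minimization. Nikolova [8] showed that local minimizers may nevertheless satisfy them for a whole open set of data, and called them *weak constraints*. Her result is expressed through the following notion.

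**Definition 1.** Let $N\subset\mathcal F$. A map $\mathcal X:N\to\mathcal E$ is a *(strict) local minimizer function* for $f(\cdot,N)$ if $\mathcal X(y)$ is a (strict) local minimizer of $f(\cdot,y)$ whenever $y\in N$.

The motivating cost-functions have the form

$$f(x,y)=\psi(x,y)+\beta\sum_{i=1}^r\varphi_i(G_ix-\theta_i),\tag{2}$$

where $\psi$ is a smooth data-fidelity term, $\beta>0$, the $G_i$ are linear, and the $\varphi_i$ are non-smooth at zero. When the $G_i$ are first-order differences and $\theta_i=0$, weak constraints describe constant regions. This accounts for stair-casing in total-variation restoration [7, 9].

*Our purpose is to give a simpler proof of the main theorem of [8], in its full generality.* We show that, near the reference point and for nearby data, projecting a point from outside $\mathcal K_L$ onto $\mathcal K_L$ lowers its cost. The theorem follows at once. Since there is no need to know by how much the cost is lowered, one passage to the limit replaces all the estimates of the original proof.

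The closest earlier work is that proof, which is the only one we know at this level of generality. The splitting of a displacement into tangential and normal parts is taken from it [8, Eq. (44)]. Normalizing a hypothetical bad sequence and extracting a limit direction is a classical way to prove sufficient optimality conditions. See Studniarski [10] for isolated minima, and Studniarski and Ward [11] for weak sharp minima [1], where the base point of the difference quotient also moves. We claim neither device as new.

The passage from minimizers on a subset to unconstrained minimizers has also been studied through partial smoothness and identifiability [3–5]. Linear growth away from an active manifold appears in [5, Theorem 6.1], [2, Theorem D.2] and, recently, [12, Theorem 3.6]. Lewis and Tian [6, Theorem 2.6, Corollaries 2.7 and 2.8] give a short treatment of identifiable sets based on Ekeland's principle. These results rely on regularity or identifiability conditions which Nikolova's hypotheses do not imply (Example 1).

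### Organization of the Paper

Section 2 recalls the semi-derivatives involved. The theorems are stated and discussed in Section 3, and Section 4 concludes. All proofs are in the Appendix.

### Notations

The vector spaces tangent to $\mathcal E$ and $\mathcal K_L$ are $E$ and $K_L$. The orthogonal complement of $K_L$ in $E$ is $K_L^\perp$, and

$$U:=\{u\in K_L^\perp:\|u\|=1\}$$

is its unit sphere, a compact set. We write $P:\mathcal E\to\mathcal K_L$ for the projection parallel to $K_L^\perp$. It is continuous and fixes every point of $\mathcal K_L$. The restriction of $f$ to $\mathcal K_L\times\mathcal F$ is $f|_{\mathcal K_L}$, and $D_1$ is the differential in the first variable.

## 2. One-Sided Semi-Derivatives

The two definitions below correspond to Definitions 2 and 4 of [8].

**Definition 2.** For $u\in E$ and $t>0$, the difference quotient and the *one-sided semi-derivative* of $f$ are

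$$\Delta(x,y,u,t):=\frac{f(x+tu,y)-f(x,y)}{t},\qquad \delta_1f(x,y)(u):=\liminf_{t\searrow0}\Delta(x,y,u,t).\tag{3}$$

**Definition 3.** The semi-derivative $\delta_1f$ is *defined uniformly* on a set $A$ of triples $(x,y,u)$ if it is finite on $A$ and $\inf_{0<t<\sigma}\Delta(x,y,u,t)$ tends to it uniformly on $A$ as $\sigma\searrow0$.

In that case, for every $\varepsilon>0$ there is $\sigma>0$ such that

$$\Delta(x,y,u,t)\ge\delta_1f(x,y)(u)-\varepsilon,\qquad\forall (x,y,u)\in A,\ \forall t\in(0,\sigma).\tag{4}$$

## 3. Minimizers Satisfying Weak Constraints

### 3.1. General Cost-Functions

Here is the main theorem of [8]. No continuity of $f$ is assumed.

**Theorem 1** (Nikolova [8, Theorem 1]). *Let $f:\mathcal E\times\mathcal F\to\mathbb R$, let $(\hat x,\tilde y)\in\mathcal E\times\mathcal F$, and set $L:=\ell(\hat x)$. Let $N_{\hat x}$ be a neighborhood of $\hat x$ in $\mathcal K_L$, and $N$ a neighborhood of $\tilde y$. Assume that the map $(x,y,u)\mapsto\delta_1f(x,y)(u)$ on $\mathcal K_L\times\mathcal F\times U$*

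1. *is lower semi-continuous at each point of $\{\hat x\}\times\{\tilde y\}\times U$;*
2. *is defined uniformly on $N_{\hat x}\times N\times U$.*

*Assume further that*

- (a) *$\delta_1f(\hat x,\tilde y)(u)>0$ for all $u\in U$;*
- (b) *$f|_{\mathcal K_L}(\cdot,N)$ has a local minimizer function $\mathcal X_L:N\to\mathcal K_L$, continuous at $\tilde y$, with $\mathcal X_L(\tilde y)=\hat x$.*

*Then, for some neighborhood $V_L\subset N$ of $\tilde y$, the map $\mathcal X:=\mathcal X_L|_{V_L}$ is a local minimizer function for the unrestricted family $f(\cdot,V_L)$. In particular, $\mathcal X(\tilde y)=\hat x$ and*

$$g_i(\mathcal X(y))=\theta_i,\qquad\forall i\in L,\ \forall y\in V_L.\tag{5}$$

*If $\mathcal X_L$ is strict for $f|_{\mathcal K_L}(\cdot,N)$, then $\mathcal X$ is strict for $f(\cdot,V_L)$.*

Assumptions 1, 2 and (a) enter our proof in a single line. Isolating what that line needs gives a statement which is convenient in applications.

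**Corollary 1.** *Theorem 1 remains true if Assumptions 1, 2 and (a) are replaced by*

$$\liminf_{(x,y,u',t)\to(\hat x,\tilde y,u,0)}\Delta(x,y,u',t)>0,\qquad\forall u\in U,\tag{6}$$

*where $(x,y,u',t)$ ranges over $\mathcal K_L\times\mathcal F\times U\times(0,\infty)$.*

### 3.2. Application to Non-Smooth Regularization

Now let $\mathcal E$ be an affine subspace of $\mathbb R^p$, let $\mathcal F=\mathbb R^q$ and $g_i(x)=G_ix$, and let $f$ be given on $\mathcal E\times\mathcal F$ by (2). For each $i$, we require the following.

**H1** The function $\varphi_i:\mathbb R^s\to\mathbb R$ is $\mathcal C^1$ away from zero.

**H2** For every $v\in\mathbb R^s$, the quotient $(\varphi_i(tv)-\varphi_i(0))/t$ has a finite limit $\delta\varphi_i(0)(v)$ as $t\searrow0$, and the convergence is uniform for $\|v\|=1$.

**Theorem 2** (cf. [8, Theorem 2]). *Assume H1 and H2. Let $\psi$ be $\mathcal C^1$ near $(\hat x,\tilde y)$ in $\mathcal E\times\mathbb R^q$. Put $L:=\ell(\hat x)$ and*

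$$f_0(x,y):=\psi(x,y)+\beta\sum_{i\notin L}\varphi_i(G_ix-\theta_i).$$

*Suppose that*

- (a) *$D_1f_0(\hat x,\tilde y)u+\beta\sum_{i\in L}\delta\varphi_i(0)(G_iu)>0$ for all $u\in U$;*
- (b) *on a neighborhood $N$ of $\tilde y$, the family $f_0|_{\mathcal K_L}(\cdot,N)$ has a local minimizer function $\mathcal X_L$, continuous at $\tilde y$, with $\mathcal X_L(\tilde y)=\hat x$.*

*Then all the conclusions of Theorem 1 hold for $f$.*

In [8], this result is stated with $\mathcal C^m$, $m\ge2$, in place of $\mathcal C^1$. It is reached there through two propositions which verify Assumptions 1 and 2. Checking (6) instead makes both propositions unnecessary.

### 3.3. Commentary

**3.3.1. On the Proof.** The proof in [8] runs through ten numbered relations, (37)–(46). It uses compactness once to find a positive lower bound for the semi-derivative, and again, through a finite subcover, to extend that bound to nearby points. It then converts the bound into a growth estimate and fits together a succession of radii.

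Our proof has three displayed relations. It uses compactness once and keeps track of no constants or radii. The only result it calls on is the Bolzano–Weierstrass theorem.

*Remark 1 (Linear growth).* The growth estimate [8, Eq. (41)] is no longer needed, but it is not lost. By Assumption 1, (a) and compactness, there is $c>0$ with $c<\delta_1f(\hat x,\tilde y)(u)$ for all $u\in U$. Subtracting $c\|z-Pz\|$ from $f(z,y)$ lowers the relevant quotients $\Delta$ by exactly $c$, so it preserves Assumptions 1, 2 and (a). Inequality (7) of the Appendix, applied to the new function, gives

$$f(z,y)\ge f(Pz,y)+c\|z-Pz\|\qquad\text{for all $(z,y)$ near $(\hat x,\tilde y)$.}$$

**3.3.2. On the Assumptions.** In the examples below, $\mathcal F=\mathbb R$, $\hat x=0$ and $\tilde y=0$. We take $\mathcal K_L=\{x:x_2=0\}$ when $\mathcal E=\mathbb R^2$, and $\mathcal K_L=\{0\}$ otherwise. Details are in the Appendix.

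A set is *identifiable* at $\hat x$ if no sequence outside it converges to $\hat x$ with function values tending to the value at $\hat x$ and with subgradients tending to zero [3, 6]. The first example, a one-dimensional variant of [8, Example 1], shows that Theorem 1 reaches beyond this setting.

*Example 1 (No identifiability).* On $\mathcal E=\mathbb R$, let $f(x,y)=|x|(2+\sin(1/x))$, with $f(0,y)=0$. All the hypotheses of Theorem 1 hold. However, $\mathcal K_L$ is not identifiable at $0$, and $f(\cdot,y)$ is not subdifferentially regular there.

*Example 2 (Each ingredient is needed).* In each case below, the conclusion of Theorem 1 fails although only the named hypothesis is violated.

- (i) *Assumption 1.* On $\mathbb R$, take $f(x,y)=|x|\cos(y/x)$, with $f(0,y)=0$.
- (ii) *Assumption 2.* On $\mathbb R^2$, take $f(x,y)=\min\{|x_2|,\ 2|x_2-x_1^2|-x_1^2\}$.
- (iii) *Strictness of the inequality in (a).* On $\mathbb R$, take $f(x,y)=(x-y)^2$.
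- (iv) *Continuity in (b).* On $\mathbb R^2$, take $f(x,y)=y^2(x_1-2)^2+(1-x_1)|x_2|$.
- (v) *Finite dimension, hence compactness of $U$.* On the Hilbert space of square-summable sequences, take $f(x,y)=\nu(x)-\|x\|^2$, where $\nu(x)=(\sum_n x_n^2/n^2)^{1/2}$.

The idea in (ii) of placing descent along a parabola goes back to an example of Lewis [5].

## 4. Conclusion

Under Nikolova's hypotheses, projection onto $\mathcal K_L$ locally lowers the cost, and one convergent subsequence suffices to prove it. This gives her main theorem at full strength, for both ordinary and strict minimizers. It also gives her theorem on regularized cost-functions, under H1 and H2 and with a $\mathcal C^1$ data-fidelity term.

## Appendix

**Proof of Theorem 1:** We claim that there are open neighborhoods $O\subset\mathcal E$ of $\hat x$ and $W\subset\mathcal F$ of $\tilde y$ such that

$$f(z,y)>f(Pz,y),\qquad\forall z\in O\setminus\mathcal K_L,\ \forall y\in W.\tag{7}$$

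Otherwise, there are $z_n\to\hat x$ and $y_n\to\tilde y$ with $z_n\notin\mathcal K_L$ and $f(z_n,y_n)\le f(Pz_n,y_n)$. Write $z_n=x_n+t_nu_n$, with $x_n=Pz_n$, $t_n>0$ and $u_n\in U$. Then $x_n\to\hat x$, $t_n\to0$ and, after passing to a subsequence, $u_n\to u\in U$. Hence

$$0\ \ge\ \liminf_n\Delta(x_n,y_n,u_n,t_n)\ \ge\ \liminf_n\delta_1f(x_n,y_n)(u_n)\ \ge\ \delta_1f(\hat x,\tilde y)(u)\ >\ 0.\tag{8}$$

The last three inequalities come, in order, from Assumption 2 in the form (4), Assumption 1, and (a). This contradiction proves (7).

By (b), the set $V_L:=\{y\in N\cap W:\mathcal X_L(y)\in O\}$ is a neighborhood of $\tilde y$. Fix $y\in V_L$ and put $x:=\mathcal X_L(y)$. If $z\in\mathcal E$ is close enough to $x$, then $z\in O$ and $Pz\in\mathcal K_L$ is close to $Px=x$. So (7) and (b) give

$$f(z,y)\ \ge\ f(Pz,y)\ \ge\ f(x,y).\tag{9}$$

Thus $x\in\mathcal K_L$ is a local minimizer of $f(\cdot,y)$. The first inequality in (9) is strict when $z\notin\mathcal K_L$. If $\mathcal X_L$ is strict, the second is strict when $z\in\mathcal K_L\setminus\{x\}$, so $x$ is then a strict local minimizer. $\square$

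**Proof of Corollary 1:** Assumptions 1, 2 and (a) were used only to contradict the first inequality in (8). Condition (6) contradicts it directly. $\square$

**Proof of Theorem 2:** Put $h_i:=\delta\varphi_i(0)$. On the unit sphere, $h_i$ is a uniform limit of continuous functions, by H1 and H2. Being positively homogeneous, it is therefore continuous on $\mathbb R^s$. Moreover, H2 says that

$$\varphi_i(w)=\varphi_i(0)+h_i(w)+o(\|w\|)\qquad\text{as }w\to0.$$

Since $G_i\hat x\ne\theta_i$ for $i\notin L$, the function $f_0$ is $\mathcal C^1$ near $(\hat x,\tilde y)$. For $i\in L$ and $x\in\mathcal K_L$, we have $G_i(x+tu')-\theta_i=tG_iu'$. Let $(x,y,u',t)\to(\hat x,\tilde y,u,0)$ as in (6). By the mean value theorem, there is $\tau\in(0,t)$ such that

$$\Delta(x,y,u',t)=D_1f_0(x+\tau u',y)u'+\beta\sum_{i\in L}h_i(G_iu')+o(1).$$

This converges to the positive quantity in (a), so (6) holds. Finally, $f-f_0$ is constant on $\mathcal K_L\times\mathbb R^q$, so $f|_{\mathcal K_L}$ and $f_0|_{\mathcal K_L}$ have the same local minimizer functions, and the same strict ones. Corollary 1 applies. $\square$

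**Example 1 (Detail).** We have $\Delta(0,y,\pm1,t)=2\pm\sin(1/t)$, whose infimum over any interval $(0,\sigma)$ is $1$. Hence Assumptions 1, 2 and (a) hold, and (b) holds with $\mathcal X_L\equiv0$. For $x>0$,

$$D_1f(x,y)=2+\sin(1/x)-\frac{\cos(1/x)}{x}.$$

At $x=1/(k\pi)$ this equals $2-(-1)^kk\pi$, so it takes every real value on every interval $(0,\sigma)$. Since $f$ is continuous and has critical points accumulating at $0$, the set $\{0\}$ is not identifiable. Also, the limiting subdifferential at $0$ is $\mathbb R$, whereas the Fréchet subdifferential is $[-1,1]$. So $f(\cdot,y)$ is not regular at $0$.

**Example 2 (Detail).** Except in (iv), condition (b) holds with $\mathcal X_L\equiv0$.

(i) Here $\Delta(0,y,\pm1,t)=\cos(y/t)$. Its infimum over $(0,\sigma)$ is $1$ if $y=0$ and $-1$ otherwise, whatever $\sigma$ is. So Assumption 2 and (a) hold. For $y\ne0$, the function $f(\cdot,y)$ takes negative values arbitrarily near $0$.

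(ii) For each fixed $x_1$, we have $f(x,y)=|x_2|$ when $|x_2|$ is small enough. Hence $f|_{\mathcal K_L}=0$ and $\delta_1f\equiv1$ on $\mathcal K_L\times\mathcal F\times U$, which gives Assumption 1 and (a). But $f((t,t^2),y)=-t^2$, so $0$ is not a local minimizer.

(iii) Here $\Delta(0,y,u,t)=t-2yu$. Assumptions 1 and 2 hold, and $\delta_1f(0,0)(u)=0$. The only local minimizer of $f(\cdot,y)$ is $y$, which lies outside $\mathcal K_L$ when $y\ne0$.

(iv) For $x\in\mathcal K_L$ and $u\in U$, we have $\Delta=1-x_1$, so Assumptions 1, 2 and (a) hold. Setting $\mathcal X_L(0)=0$ and $\mathcal X_L(y)=(2,0)$ for $y\ne0$ defines a local minimizer function for $f|_{\mathcal K_L}$. When $y\ne0$, the point $(2,0)$ is the only local minimizer of this restriction. It does not locally minimize $f(\cdot,y)$, because $f((2,x_2),y)=-|x_2|$.

(v) Here $\Delta(0,y,u,t)=\nu(u)-t$, and $\nu$ is continuous and positive on $U$. So Assumptions 1, 2 and (a) hold. But if $e_n$ is the $n$th basis vector, then $2e_n/n\to0$ and $f(2e_n/n,y)=-2/n^2<0$.

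## References

1. J.V. Burke and M.C. Ferris, "Weak sharp minima in mathematical programming," *SIAM Journal on Control and Optimization*, Vol. 31, pp. 1340–1359, 1993.
2. D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832, 2021.
3. D. Drusvyatskiy and A.S. Lewis, "Optimality, identifiability, and sensitivity," *Mathematical Programming*, Vol. 147, pp. 467–498, 2014.
4. W.L. Hare and A.S. Lewis, "Identifying active constraints via partial smoothness and prox-regularity," *Journal of Convex Analysis*, Vol. 11, pp. 251–266, 2004.
5. A.S. Lewis, "Active sets, nonsmoothness, and sensitivity," *SIAM Journal on Optimization*, Vol. 13, pp. 702–725, 2002.
6. A.S. Lewis and T. Tian, "Identifiability, the KL property in metric spaces, and subgradient curves," arXiv:2205.02868, version of May 2022.
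7. M. Nikolova, "Local strong homogeneity of a regularized estimator," *SIAM Journal on Applied Mathematics*, Vol. 61, pp. 633–658, 2000.
8. M. Nikolova, "Weakly constrained minimization: Application to the estimation of images and signals involving constant regions," *Journal of Mathematical Imaging and Vision*, Vol. 21, pp. 155–175, 2004.
9. L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, Vol. 60, pp. 259–268, 1992.
10. M. Studniarski, "Necessary and sufficient conditions for isolated local minima of nonsmooth functions," *SIAM Journal on Control and Optimization*, Vol. 24, pp. 1044–1049, 1986.
11. M. Studniarski and D.E. Ward, "Weak sharp minima: Characterizations and sufficient conditions," *SIAM Journal on Control and Optimization*, Vol. 38, pp. 219–236, 1999.
12. H. Wu, C.-p. Lee, and Y. Xie, "Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness," arXiv:2605.02754, 2026.
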